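# Limit Laws for Learned Tolerances in Kernel Embedding Likelihood-Free Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel embedding likelihood-free inference (KELFI) learns its tolerance by maximizing a simulated marginal likelihood. We determine what is learned as the number $m$ of simulations grows, with $n$ summary statistics. The answer depends on the optimizer. For smooth simulators, gradient ascent either stalls or stops at a tolerance of order $m^{-1/(n+4)}$, the order of the best prescribed schedule. In the second case it recovers the exact posterior, and a simple variant removes the stalling. Global maximization is inconsistent for every simulator with a bounded continuous density. Whenever its tolerance decays, the effective number of simulations stays bounded in probability. The limiting number has a power tail determined by the persistence exponent of the heat equation, which is $3/16$ for two statistics. Finally, global maximization with one tolerance per statistic retains a single simulation and ranks the statistics in a uniformly random order.

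## 1 Introduction

Many scientific models can be simulated although their likelihoods cannot be evaluated. Approximate Bayesian computation (ABC) fits them by favoring parameters whose simulations land within a tolerance $\epsilon$ of the data. A large tolerance biases the posterior, while a small one leaves few simulations to estimate it.

Hsu and Ramos (2019) proposed to learn the tolerance. Their method, KELFI, builds a surrogate likelihood from simulations and maximizes its prior average, the marginal kernel means likelihood (MKML). In their experiments the learned tolerance decays as simulations accumulate. They also interpret separate tolerances for the statistics as automatic relevance determination (ARD). Their convergence theorems, however, keep $\epsilon$ fixed.

It is not clear why the learned tolerance should be a good one. The population marginal likelihood does not depend on $m$, so any decay schedule must be produced by Monte Carlo error. We ask which schedule this error produces, and which posterior results.

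We give three answers.

1. The *first stationary point* met from above balances bias and variance. It needs no threshold and no knowledge of the smoothness.
2. The *global maximizer* either stalls or overshoots to the nearest neighbor scale $m^{-1/n}$. It is never consistent.
3. The *global ARD maximizer* fits one simulation. The posterior collapses to a single draw from the exact posterior, and the limiting ranking of the statistics does not depend on the simulator.

The automatic decay schedule is therefore real and can have the optimal exponent, but it relies on the optimizer stopping short of the global maximum.

## 2 Likelihood-Free Inference

Let $p(\theta)$ be a prior density on a Euclidean space, $p(x|\theta)$ the density of a simulator with output in $\mathbb R^n$, and $y$ a fixed observation. Write $p(x)$ for the prior predictive density and $p_0=p(y)$. The simulations $(\theta_j,x_j)$, $j\le m$, are iid from $p(x|\theta)p(\theta)$.

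Let $\phi_\epsilon$ be the $\mathcal N(0,\epsilon^2I)$ density and put $\kappa_j(\epsilon)=\phi_\epsilon(x_j-y)$. The ABC likelihood and marginal likelihood are
$$p_\epsilon(y|\theta)=\int\phi_\epsilon(x-y)p(x|\theta)\,dx,\qquad p_\epsilon(y)=\int p_\epsilon(y|\theta)p(\theta)\,d\theta .$$

Let $\ell$ be a kernel on parameters with reproducing kernel Hilbert space $\mathcal H$. Write $\ell_\theta=\ell(\theta,\cdot)$, $\ell_j=\ell_{\theta_j}$ and $L=(\ell(\theta_i,\theta_j))_{ij}$. The surrogate likelihood of KELFI is
$$q_\epsilon(y|\theta)=\sum_{i,j}\kappa_i(\epsilon)\,[(L+m\lambda I)^{-1}]_{ij}\,\ell(\theta_j,\theta).$$
The MKML and the kernel means posterior embedding (KMPE) are
$$Q(\epsilon)=\int q_\epsilon(y|\theta)p(\theta)\,d\theta,\qquad \hat\nu(\epsilon)=\frac1{Q(\epsilon)}\int\ell_\theta\,q_\epsilon(y|\theta)p(\theta)\,d\theta .$$
Our target is the embedding $\nu=\int\ell_\theta\,p(\theta|y)\,d\theta$ of the exact posterior. Two assumptions hold throughout.

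**(A1)** We have $p_0>0$. For every $\theta$, the density $p(\cdot|\theta)$ is bounded by a common constant $B$ and is continuous at $y$.

**(A2)** The kernel $\ell$ is fixed, continuous and characteristic, $\ell(\theta,\theta)\le1$, and $\mathcal H$ is dense in $L^2$ of the prior. The deterministic regularization satisfies $\lambda\to0$ and $m\lambda\to\infty$.

Gaussian kernels qualify. The condition on $\lambda$ is the one under which the error bounds of Hsu and Ramos vanish. Limits are taken as $m\to\infty$, and $\Rightarrow$ denotes convergence in distribution. Each optimizer below exists with probability tending to one and may be defined arbitrarily otherwise.

## 3 Limit Laws for Tolerance Learning

We first rewrite the model, and then treat local, global and ARD learning in turn.

### 3.1 Model: Kernel Means Weights

Let $\mu=\mathbb E\,\ell_{\theta_1}$ and $\Sigma=\mathbb E[\ell_{\theta_1}\otimes\ell_{\theta_1}]$, with empirical versions $\hat\mu$ and $\hat\Sigma$. Put $R=(\hat\Sigma+\lambda I)^{-1}$. The usual ridge regression identity gives $q_\epsilon(y|\cdot)=m^{-1}\sum_j\kappa_j(\epsilon)R\ell_j$. Hence
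$$Q(\epsilon)=\frac1m\sum_jw_j\kappa_j(\epsilon),\qquad Q(\epsilon)\hat\nu(\epsilon)=\frac1m\sum_jh_j\kappa_j(\epsilon),\tag{3.1}$$
where $w_j=\langle\mu,R\ell_j\rangle$ and $h_j=\Sigma R\ell_j$. These coefficients depend only on the sampled parameters. The $w_j$ may be negative, but they are close to one on average. See Appendix A.1 for the proof.

**Lemma 3.1.** *Let $e_j=|w_j-1|+\|h_j-\ell_j\|+1/m$. Then $m^{-1}\sum_je_j^2\to0$ in probability.*

The MKML is thus close to a kernel density estimate at the single point $y$, viewed as a function of its bandwidth.

### 3.2 Local Learning: An Optimal Decay Schedule

In this subsection we also assume that the bias has a definite order.

**(A3)** There are $s\in(0,2]$ and $\tau\ne0$ such that $|\epsilon\,\partial_\epsilon p_\epsilon(y|\theta)|\le B\epsilon^s$ for all $\epsilon,\theta$, and $\epsilon\,\partial_\epsilon p_\epsilon(y)\sim\tau\epsilon^s$ as $\epsilon\to0$.

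Suppose $p(x|\theta)$ has continuous, uniformly bounded second derivatives in $x$, and $\Delta p(y)\ne0$. Then the heat equation gives (A3) with $s=2$ and $\tau=\Delta p(y)$. Smaller values of $s$ allow cusps. Define
$$a_m=\Big(\frac{p_0}{m\tau^2}\Big)^{1/(n+2s)} .$$

Fix $\bar\epsilon>0$ such that $\partial_\epsilon p_\epsilon(y)$ has no zero in $(0,\bar\epsilon]$. Take deterministic starting values $\epsilon_0\le\bar\epsilon$ with $\epsilon_0/a_m\to\infty$. The choice $\epsilon_0=1/\log m$ qualifies for large $m$ and needs no knowledge of the simulator. Let $\hat\epsilon_{\rm loc}$ be the largest zero of $Q'$ in $(0,\epsilon_0]$. See Appendix A.3 for the proof of the following result.

**Theorem 3.2.** *Assume (A3).*

*(a) We have $\hat\epsilon_{\rm loc}/a_m\Rightarrow\xi$. Here $\xi\in(0,\infty)$ is the largest zero of $u^s+G(u)$, and $G$ is the centered Gaussian process on $(0,\infty)$ with covariance*
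$$\frac{n(n+2)}{(2\pi)^{n/2}}\,\frac{u^2v^2}{(u^2+v^2)^{n/2+2}} .$$

*(b) We have $\hat\nu(\hat\epsilon_{\rm loc})\to\nu$ in probability. If $p(y|\cdot)\in\mathcal H$, then*
$$\|\hat\nu(\hat\epsilon_{\rm loc})-\nu\|=O_p\big(m^{-s/(n+2s)}+\lambda^{1/2}\big).$$

*(c) With probability tending to one, the gradient flow $\dot\epsilon=Q'(\epsilon)$ started at $\epsilon_0$ converges to $\hat\epsilon_{\rm loc}$ if $\tau<0$, and moves above $\bar\epsilon$ if $\tau>0$.*

With $\lambda=(\log m)/m$ the second error term is negligible. For $s=2$ the rate is then $m^{-2/(n+4)}$. Barber et al. (2015) show that this is the best rate of rejection ABC over all prescribed tolerance schedules.

The mechanism is that $\epsilon Q'(\epsilon)$ has a signal of order $\epsilon^s$ and noise of order $(m\epsilon^n)^{-1/2}$. Its first zero occurs where the two are comparable, and these are also the orders of the posterior bias and standard error. When $\tau>0$ gradient ascent moves the wrong way, but decreasing $\epsilon$ until $Q'$ vanishes works for either sign.

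### 3.3 Global Learning: Poisson Limit and Persistence

Let $(z_k)$ be a unit rate Poisson process on $\mathbb R^n$, with independent marks $\Theta_k\sim p(\theta|y)$. Define
$$F(u)=\sum_k\phi_u(z_k).$$
Lemma A.2 shows that $F$ has a unique maximizer $u^*$, and that $F^*=F(u^*)>1$. Put
$$\omega_k=\frac{\phi_{u^*}(z_k)}{F^*},\qquad \nu^*=\sum_k\omega_k\ell_{\Theta_k},\qquad K=\frac1{\sum_k\omega_k^2}.$$

Let $\hat\epsilon$ maximize $Q$ on $(0,\infty)$. Let $\hat K=(\sum_j\kappa_j(\hat\epsilon))^2/\sum_j\kappa_j(\hat\epsilon)^2$ be the effective number of simulations. Set
$$\rho_m=(mp_0)^{-1/n},\qquad M=\sup_{\epsilon>0}p_\epsilon(y)/p_0\ge1 .$$
If $M>1$, fix $\delta>0$ with $\sup_{\epsilon\le\delta}p_\epsilon(y)<Mp_0$. If $M=1$, fix any $\delta>0$. See Appendix A.5 for the proof of the following result.

**Theorem 3.3.** *For every bounded continuous function $\Phi$,*
$$\mathbb E\big[\Phi(\hat\epsilon/\rho_m,\hat K,\hat\nu(\hat\epsilon));\ \hat\epsilon\le\delta\big]\to\mathbb E\big[\Phi(u^*,K,\nu^*);\ F^*>M\big].$$
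*The probability $\mathbb P(F^*>M)$ is positive, and equals one when $M=1$. The KMPE $\hat\nu(\hat\epsilon)$ does not converge in probability to $\nu$.*

Thus either the tolerance stays above $\delta$, or the effective number of simulations stops growing. The law of $K$ depends only on $n$, and we can identify its tail.

Let $Y$ be the centered stationary Gaussian process with covariance $\operatorname{sech}^{n/2}(t/2)$ at lag $t$. Dembo and Mukherjee (2015, Lemma 1.1 and Remark 1.2) prove that there is a constant $b(n)\in(0,\infty)$ such that, for any levels $\eta_T\to0$,
$$\mathbb P\Big(\sup_{[0,T]}Y\le\eta_T\Big)=e^{-b(n)T+o(T)}.\tag{3.2}$$
This is the persistence exponent of the heat equation in $\mathbb R^n$. See Appendix A.6 for the proof of the next result.

**Theorem 3.4.** *As $U,k\to\infty$,*
$$\mathbb P(u^*>U)=U^{-2b(n)+o(1)},\qquad\mathbb P(K>k)=k^{-2b(n)/n+o(1)} .$$

The value $b(2)=3/16$ is known (Poplavskyi and Schehr, 2018; FitzGerald et al., 2022). For two summary statistics, therefore,
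$$\mathbb P(K>k)=k^{-3/16+o(1)}.$$
The same lemma of Dembo and Mukherjee shows that $2b(n)/n$ is at most $1/2$ and is of order $n^{-1/2}$. So $K$ is finite but has infinite mean, and its tail is very heavy in high dimension. This may make the inconsistency hard to see in experiments.

### 3.4 Relevance Learning: Collapse to One Simulation

Now let $n\ge2$ and use one tolerance per statistic. In (3.1), take
$$\kappa_j(\boldsymbol\epsilon)=\prod_{i=1}^n\mathcal N(y_i\mid x_{ji},\epsilon_i^2),$$
and let $\hat{\boldsymbol\epsilon}$ maximize $Q$ on $(0,\infty)^n$. We need one further bound.

**(A4)** Given $\theta$, every subvector of $x$ has a density bounded by $B$.

Put $d_{ji}=|x_{ji}-y_i|$, and let $J$ be the index $j$ that minimizes $\prod_id_{ji}$. See Appendix A.7 for the proof of the following result.

**Theorem 3.5.** *Assume (A4) and $n\ge2$. Then, in probability, $\hat\epsilon_i/d_{Ji}\to1$ for every $i$ and $\|\hat\nu(\hat{\boldsymbol\epsilon})-\ell_{\theta_J}\|\to0$. Moreover,*
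$$\Big(\theta_J,\ \Big(\frac{-\log\hat\epsilon_i}{\log m}\Big)_{i\le n},\ \frac{Q(\hat{\boldsymbol\epsilon})}{p_0(\log m)^{n-1}}\Big)\Rightarrow\Big(\Theta,\ V,\ \frac{(2/(\pi e))^{n/2}}{(n-1)!\,\mathcal E}\Big).$$
*The three limits are independent. Here $\Theta\sim p(\theta|y)$, $V$ is uniform on the probability simplex, and $\mathcal E$ is standard exponential.*

In particular, each of the $n!$ rankings of the statistics by learned tolerance has limiting probability $1/n!$. The KMPE approaches the embedding of a point mass, and the optimized MKML overstates the evidence by a diverging factor.

## 4 Related Work

Reading the tolerance kernel as a noise model is due to Wilkinson (2013). Convergence rates for ABC were obtained by Blum (2010), Barber et al. (2015) and Biau et al. (2015), for prescribed tolerances or numbers of neighbors. Hsu and Ramos (2019) introduced the MKML and observed the decay empirically. We know of no earlier limit theory for the tolerances it selects.

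Among bandwidth selectors, the closest to Theorem 3.2 is the rodeo of Lafferty and Wasserman (2008). It shrinks a bandwidth while the derivative of the estimate exceeds a noise threshold. Lepski's (1990) method also uses thresholds. Theorem 3.2 shows that threshold zero gives the rate without a logarithmic factor, and it identifies the limit law. It concerns a fixed simulator under (A3), which resembles the self-similarity condition of Giné and Nickl (2010). It therefore does not conflict with lower bounds for uniform adaptation. Stationary Gaussian approximations in log bandwidth appear in Armstrong and Kolesár (2018).

With an indicator kernel, the maximum of $Q$ corresponds to a supremum of an empirical distribution function divided by volume. Daniels (1945) found its law for uniform samples. Einmahl and Mason (1985) and Einmahl (1996) studied weighted multivariate suprema. The scale $m(\log m)^{n-1}$ and the dominant role of an extreme observation come from that literature. Theorem 3.5 treats Gaussian kernels with signed, dependent weights, and determines the maximizer and the resulting posterior. Biroli and Mézard (2024) find a related domination by few terms when the dimension grows.

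Diffusion persistence was introduced by Majumdar et al. (1996) and Derrida et al. (1996). Transferring a persistence exponent by strong approximation is an idea of Dembo et al. (2002). Molchan (1999) relates persistence to the location of the maximum for fractional Brownian motion. Theorem 3.4 gives such a relation for the heat flow of a Poisson process, and through it for a learned hyperparameter.

## 5 Examples

### 5.1 Toy Problem: Linear-Gaussian

Let $\theta,\eta_1,\dots,\eta_n$ be independent standard normal variables. Put $x_1=(\theta+\eta_1)/\sqrt2$ and $x_i=\eta_i$ for $i\ge2$. Only the first statistic is informative, and $p_\epsilon(y)=\mathcal N(y\mid0,(1+\epsilon^2)I)$. Take a Gaussian kernel $\ell$ with length scale below $\sqrt2$, so that $p(y|\cdot)\in\mathcal H$. If $|y|^2\ne n$, then (A3) holds with $s=2$ and $\tau=(|y|^2-n)p_0$.

When $|y|^2<n$, the population objective is strictly decreasing. Gradient ascent from any fixed start is then consistent, with a tolerance of order $m^{-1/(n+4)}$. The global maximizer of the same objective has order $m^{-1/n}$ and is inconsistent.

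When $|y|^2>n$, gradient ascent stalls, while $\hat\epsilon_{\rm loc}$ with $\epsilon_0=1/\log m$ remains consistent. In both cases, global ARD ranks the informative statistic first with limiting probability $1/n$.

### 5.2 Discrete Statistics: Blowfly

A discrete statistic violates (A1) and can cause a more immediate failure. Fix the other tolerances, and suppose the simulations with $x_{ji}=y_i$ make a positive total contribution to (3.1). Then $Q$ grows like $1/\epsilon_i$ as $\epsilon_i\to0$, whether or not the statistic depends on $\theta$.

The two Blowfly statistics that Hsu and Ramos single out as relevant are peak counts. They may well be informative, but small learned tolerances alone do not establish this.

## 6 Conclusion

Decreasing the tolerance to the first stationary point of the MKML gives a consistent posterior with the optimal schedule. Maximizing the MKML globally does not, and global ARD produces a random ranking.

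These results are asymptotic with $n$ fixed, and they use the prior as the proposal. They do not cover joint learning of $\ell$ and $\lambda$, non-vanishing $\lambda$, or local optimization of several tolerances, all of which occur in the original experiments.

## A Theoretical Guarantees for Learned Tolerances

Sections A.1 and A.2 control the weights and the fluctuations across tolerances. The remaining sections prove the four theorems in order.

We write $\mathbb E_\theta$ and $\mathbb P_\theta$ for conditioning on $\theta_1,\dots,\theta_m$. We put $\|\alpha\|_m^2=m^{-1}\sum_j\|\alpha_j\|^2$, where a function of $\theta$ is identified with its values at the $\theta_j$. The positive constants $c$ and $C$ do not depend on $m$ and may change between lines.

### A.1 Weight Properties

*Proof of Lemma 3.1.* We use standard operator arguments, as in Smale and Zhou (2007). By second moments, $\|\hat\mu-\mu\|$ and $\|\hat\Sigma-\Sigma\|_{HS}$ are $O_p(m^{-1/2})$. For $g\in\mathcal H$,
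$$\|Rg\|_m=\|\hat\Sigma^{1/2}Rg\|\le\frac{\|g\|}{2\sqrt\lambda}.\tag{A.1}$$

We have $w_j=(R\mu)(\theta_j)$. For any $g\in\mathcal H$,
$$R\mu-g=R(\mu-\hat\mu)+R(\hat\mu-\hat\Sigma g)-\lambda Rg .$$
The values of the middle term at the $\theta_j$ are obtained by applying the contraction $L(L+m\lambda I)^{-1}$ to the values of $1-g$. Therefore
$$\|w-1\|_m\le\frac{\|\mu-\hat\mu\|}{2\sqrt\lambda}+2\|1-g\|_m+\frac{\sqrt\lambda}2\|g\| .$$
The right side tends to $2\|1-g\|_{L^2}$ in probability. By (A2) this can be made arbitrarily small.

Next, $h_j-\ell_j=(\Sigma-\hat\Sigma)R\ell_j-\lambda R\ell_j$. For any bounded operator $A$ we have $m^{-1}\sum_j\|A\ell_j\|^2=\|A\hat\Sigma^{1/2}\|_{HS}^2$. The first term thus has mean square at most $\|\Sigma-\hat\Sigma\|_{HS}^2/(4\lambda)=o_p(1)$.

Let $\hat\sigma_i$ be the eigenvalues of $\hat\Sigma$, and let $P_k$ project onto the first $k$ vectors of a fixed orthonormal basis. The second term has mean square
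$$\sum_i\frac{\lambda^2\hat\sigma_i}{(\hat\sigma_i+\lambda)^2}\le\sum_i\min(\lambda,\hat\sigma_i)\le k\lambda+\operatorname{tr}\big((I-P_k)\hat\Sigma\big).$$
Take expectations, then let $m\to\infty$ and $k\to\infty$. The bound vanishes because $\operatorname{tr}\Sigma\le1$. ∎

### A.2 General Fluctuation Bounds

**Lemma A.1.** *Let $g$ be a Schwartz function on $\mathbb R^n$, and put $g_\epsilon(z)=\epsilon^{-n}g(z/\epsilon)$. Let $\alpha_j$ be Hilbert space valued functions of $\theta_1,\dots,\theta_m$, and put $S(\epsilon)=m^{-1}\sum_j\alpha_jg_\epsilon(x_j-y)$. Then, for every $r>0$,*
$$\mathbb E_\theta\sup_{\epsilon\ge r}\|S(\epsilon)-\mathbb E_\theta S(\epsilon)\|^2\le\frac{C\|\alpha\|_m^2}{mr^n}.$$
*If all $\alpha_j=1$, this also holds with $\mathbb E$ in place of $\mathbb E_\theta$.*

*Proof.* We have $\epsilon\partial_\epsilon g_\epsilon=\tilde g_\epsilon$, where $\tilde g=-ng-z\cdot\nabla g$ is also a Schwartz function. By independence and (A1), the centered sum and its derivative in $\log\epsilon$ have second moments at most $C\|\alpha\|_m^2/(m\epsilon^n)$.

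On an interval of length one, $\sup\|f\|^2\le2\int(\|f\|^2+\|f'\|^2)$. Apply this in the variable $\log\epsilon$ on each range $[e^kr,e^{k+1}r]$, and sum over $k\ge0$. The unconditional case is identical. ∎

We will use the decomposition
$$Q(\epsilon)=p_\epsilon(y)+X(\epsilon)+\tilde X(\epsilon)+\frac1m\sum_j(w_j-1)p_\epsilon(y|\theta_j),\tag{A.2}$$
where
$$X=\frac1m\sum_j(\kappa_j-\mathbb E\kappa_j),\qquad\tilde X=\frac1m\sum_j(w_j-1)(\kappa_j-\mathbb E_\theta\kappa_j).$$
Lemma A.1 applies to $X$ and $\tilde X$ with $g=\phi_1$. It applies to $\epsilon X'$ and $\epsilon\tilde X'$ with $g=\psi:=\Delta\phi_1$, because $\epsilon\partial_\epsilon\phi_\epsilon=\psi_\epsilon$.

We also use two standard facts about a nondegenerate centered stationary Gaussian process with continuous paths. Its supremum over a unit interval has Gaussian tails, so the process is almost surely $o(|t|)$. If its covariance tends to zero, it is ergodic, and hence unbounded above and below in both time directions.

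### A.3 Convergence Guarantees for Local Learning

*Proof of Theorem 3.2.* We first exclude zeros at large tolerances. On $(0,\bar\epsilon]$, the function $\epsilon\partial_\epsilon p_\epsilon(y)$ has the sign of $\tau$ and absolute value at least $c\epsilon^s$. Apply $\epsilon\partial_\epsilon$ to (A.2). By (A3), the last term is then at most $B\|e\|_m\epsilon^s$ in absolute value.

For the two centered terms, use Lemma A.1 and Chebyshev's inequality on each interval $[2^kUa_m,2^{k+1}Ua_m]$. Since $ma_m^{n+2s}$ is constant, this gives
$$\limsup_m\mathbb P\big(\tau Q'(\epsilon)\le0\text{ for some }\epsilon\in[Ua_m,\bar\epsilon]\big)\le C\sum_{k\ge0}(2^kU)^{-(n+2s)}.\tag{A.3}$$
The right side vanishes as $U\to\infty$.

We next show that, in the topology of locally uniform convergence on $(0,\infty)$,
$$\frac{a_mu\,Q'(a_mu)}{\tau a_m^s}\Rightarrow u^s+G(u).\tag{A.4}$$
Note that $|\tau|a_m^s=(p_0/(ma_m^n))^{1/2}$. The first term of (A.2) contributes $u^s+o(1)$. The last two contribute $o_p(1)$, by Lemmas 3.1 and A.1.

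The contribution of $X$ is a sum of iid centered terms, each of size $O((ma_m^n)^{-1/2})=o(1)$. Its covariance at $(u,v)$ is
$$\frac1{p_0}\int\psi_u(z)\psi_v(z)\,p(y+a_mz)\,dz+O(a_m^n).$$
This tends to $\int\psi_u\psi_v=u\partial_u\,v\partial_v\,(2\pi(u^2+v^2))^{-n/2}$, which is the stated covariance of $G$. Lindeberg's theorem gives convergence of the finite-dimensional laws. The derivative in $u$ has bounded second moments on compact sets, as in Lemma A.1, and this gives tightness. Thus (A.4) holds.

The process $e^{nt/2}G(e^t)$ is stationary and smooth, with covariance proportional to $\operatorname{sech}^{n/2+2}t$. By the facts in Section A.2, $u^s+G(u)$ is positive for all large $u$ and negative for some small $u$. Its largest zero $\xi$ therefore exists.

Bulinskaya's lemma states that a process with $C^1$ paths and locally uniformly bounded marginal densities almost surely has no zero at which its derivative vanishes (Azaïs and Wschebor, 2009, Proposition 1.20). So the sign changes at $\xi$. When $1/U<\xi<U$, the largest zero in $[1/U,U]$ is consequently a continuous functional at the limiting path. Combining (A.3) and (A.4), and letting $U\to\infty$, proves (a).

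By (A.3), $Q'$ has the sign of $\tau$ on $[\epsilon_0,\bar\epsilon]$ with probability tending to one. A one-dimensional flow moves monotonically toward the next zero of its vector field. This proves (c).

For (b), put $\alpha_j=h_j-w_j\nu$. Then $\|\alpha_j-(\ell_j-\nu)\|\le e_j$, and
$$Q(\epsilon)(\hat\nu(\epsilon)-\nu)=\frac1m\sum_j\alpha_j\kappa_j(\epsilon).$$
By (a), it suffices to work uniformly on $[a_m/U,Ua_m]$ for fixed $U$. There $Q\to p_0$ in probability, by (A.2). Integrating (A3) gives $|p_\epsilon(y|\theta)-p(y|\theta)|\le B\epsilon^s/s$. Together with Lemma A.1, this shows that the right side equals $A_m+O_p(a_m^s)$, where
$$A_m=\frac1m\sum_j\alpha_j\,p(y|\theta_j).$$
The variables $(\ell_j-\nu)p(y|\theta_j)$ are bounded, iid and centered. Lemma 3.1 therefore gives $A_m\to0$ in probability, which proves consistency.

Now suppose $f=p(y|\cdot)\in\mathcal H$, and put $r=\lambda Rf$. We have $R\hat\Sigma f=f-r$, $\Sigma f=p_0\nu$ and $\langle\mu,f\rangle=p_0$. Hence
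$$A_m=\Sigma R\hat\Sigma f-\langle\mu,R\hat\Sigma f\rangle\nu=-\Sigma r+\langle\mu,r\rangle\nu .$$
Since $\|r\|\le\|f\|$, replacing $\Sigma,\mu$ by $\hat\Sigma,\hat\mu$ costs $O_p(m^{-1/2})$. The resulting expression has norm at most $2\|r\|_m\le\sqrt\lambda\|f\|$, by (A.1). This proves the rate. ∎

### A.4 Properties of the Poisson Objective

**Lemma A.2.** *One can couple $F$ with $Y$ and a variable $\Lambda\ge0$ satisfying $\mathbb Ee^{c\Lambda}<\infty$, so that*
$$\big|(4\pi u^2)^{n/4}(F(u)-1)-Y(2\log u)\big|\le C\Lambda u^{-n/4}\quad\text{for all }u\ge1.\tag{A.5}$$
*Almost surely $F$ has a unique maximizer and $F^*>1$. The law of $F^*$ has no atoms and has unbounded support.*

*Proof.* For all $\eta,U>0$,
$$\int_{|z|>\eta}\sup_{u\le U}\phi_u(z)\,dz<\infty.\tag{A.6}$$
So $F$ extends continuously to $[0,\infty)$ with $F(0)=0$. It is smooth on $(0,\infty)$, because $u^nF(u)$ is a convergent Dirichlet series in $u^{-2}$.

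Let $\Pi(t)$ count the points in the centered ball of volume $t$. This is a unit rate Poisson process. It can be coupled with a Brownian motion $W$ so that
$$\Lambda=\sup_{t\ge0}\frac{|\Pi(t)-t-W(t)|}{\log(2+t)}$$
has a finite exponential moment (Komlós et al., 1976; Kurtz, 1978, Lemma 3.1).

Let $g_u(t)$ be the value of $\phi_u$ on the boundary of that ball. Then $g_u(t)=u^{-n}g_1(t/u^n)$ and $\int_0^\infty g_u=1$. Integration by parts gives
$$\Big|F(u)-1-\int g_u\,dW\Big|\le\Lambda u^{-n}\int_0^\infty\log(2+u^nt)\,|g_1'(t)|\,dt\le C\Lambda u^{-n}\log(2+u).$$
The stochastic integrals have covariance $\int\phi_u\phi_v=(2\pi(u^2+v^2))^{-n/2}$. Thus $Y(2\log u)=(4\pi u^2)^{n/4}\int g_u\,dW$ has the required law, and (A.5) follows.

By (A.5) and the facts in Section A.2, $F(u)\to1$ as $u\to\infty$, and $F$ exceeds one somewhere. Its supremum is therefore attained and exceeds one. Order the points by distance from the origin, and put $t_i=|z_i|^2$. Then $F^*\ge ct_1^{-n/2}$, so the support of $F^*$ is unbounded.

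Fix $i\in\{1,2\}$ and condition on all $t_k$ with $k\ne i$. Then $t_i$ has a density. The supremum $F^*$ is a nonincreasing function of $t_i$, and it is strictly decreasing among the values at which it is attained. So $F^*$ has no atoms.

Being monotone, $F^*$ is also almost surely differentiable at $t_i$. If $u$ is any maximizer, the nonnegative function $F^*-F(u)$ vanishes at $t_i$, so its derivative vanishes too. Hence
$$\frac{\partial F^*}{\partial t_i}=-\frac{e^{-t_i/(2u^2)}}{2u^2(2\pi u^2)^{n/2}},\qquad i=1,2 .$$
The ratio of these two derivatives is $e^{(t_2-t_1)/(2u^2)}$, which determines $u$. ∎

### A.5 Convergence Guarantees for Global Learning

*Proof of Theorem 3.3.* Fix $U$ and put $\zeta_j=(x_j-y)/\rho_m$. By (3.1),
$$\frac{Q(\rho_mu)}{p_0}=\sum_jw_j\phi_u(\zeta_j),\qquad\frac{Q(\rho_mu)\hat\nu(\rho_mu)}{p_0}=\sum_jh_j\phi_u(\zeta_j).$$
Given the parameters, each $\zeta_j$ has density at most $C/m$. The probability that some $|\zeta_j|\le\eta$ is thus at most $C\eta^n$. By (A.6),
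$$\mathbb E_\theta\sum_{j:|\zeta_j|>\eta}e_j\sup_{u\le U}\phi_u(\zeta_j)\le C_{\eta,U}\|e\|_m .$$
We may therefore replace $w_j$ by $1$ and $h_j$ by $\ell_j$, with error $o_p(1)$ uniformly in $u\le U$.

The iid points $(\zeta_j,\theta_j)$ have total intensity $p(y+\rho_mz|\theta)p(\theta)/p_0$. By (A1), this converges to $p(\theta|y)$ in $L^1$ when $z$ is restricted to a ball. On each ball, the points thus converge in total variation to the marked Poisson process. By (A.6), the points outside a large ball contribute little in expectation, uniformly in $m$.

It follows that the two sums converge jointly in law, uniformly on $[0,U]$, to $F(u)$ and $\sum_k\phi_u(z_k)\ell_{\Theta_k}$. The effective number of simulations converges with them, locally uniformly in $u>0$, because
$$\phi_u^2=(4\pi u^2)^{-n/2}\phi_{u/\sqrt2}.\tag{A.7}$$

For larger tolerances, (A.2) and Lemma A.1 give
$$\limsup_m\mathbb P\Big(\sup_{\epsilon\ge U\rho_m}|Q(\epsilon)-p_\epsilon(y)|>\eta p_0\Big)\le\frac C{\eta^2U^n}.\tag{A.8}$$
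Choose $\eta$ small and then $U$ large. If $M>1$, also require $\sup_{\epsilon\le\delta}p_\epsilon(y)<(M-3\eta)p_0$. Realize the convergence on $[0,U]$ almost surely by Skorokhod representation. By Lemma A.2, outside an event of arbitrarily small probability we have $u^*<U$ and $|F^*-M|>3\eta$, and the supremum in (A.8) is at most $\eta p_0$.

If $F^*>M$, the maximum of $Q$ then lies below $U\rho_m$. Uniqueness of $u^*$ gives $\hat\epsilon/\rho_m\to u^*$, and hence $\hat K\to K$ and $\hat\nu(\hat\epsilon)\to\nu^*$.

If $F^*<M$, then $M>1$. The maximum of $Q/p_0$ is at least $M-\eta-o(1)$, whereas its maximum on $(0,\delta]$ is at most $M-2\eta+o(1)$. So $\hat\epsilon>\delta$. This proves the stated limit. The claims about $\mathbb P(F^*>M)$ follow from Lemma A.2.

Finally, the marks are independent of the locations, so
$$\mathbb E\big[\|\nu^*-\nu\|^2\mid(z_k)\big]=\frac{\mathbb E\|\ell_{\Theta_1}-\nu\|^2}{K}.$$
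This is positive, since $\ell$ is characteristic and the posterior has a density. Thus $\mathbb P(\nu^*\ne\nu,\ F^*>M)>0$, which proves inconsistency. ∎

### A.6 Tail Guarantees for the Effective Number of Simulations

*Proof of Theorem 3.4.* Put $T=\log U$ and $u_0=T^{12/n}$. Outside an event of probability $Ce^{-cT^2}$, we have $\Lambda\le T^2$ and $|Y(2\log u)|\le\log u$ for all $u\ge U$. The second bound follows by summing Gaussian tails over unit intervals. On this good event, the error in (A.5) is at most $C/T$ for $u\ge u_0$, and
$$\sup_{u\ge U}(F(u)-1)\le CTU^{-n/2}.$$

*Upper bound.* If $u^*>U$, the last bound holds for every $u>0$. By (A.5), $Y(2\log u)\le C/T$ for all $u\in[u_0,UT^{-4/n}]$. This corresponds to a time interval of length $2T-O(\log T)$. Stationarity and (3.2) give $\mathbb P(u^*>U)\le e^{-2b(n)T+o(T)}$.

*Lower bound.* Let $A(I)$ be the event that $F\le1$ on $I$. Since $F^*>1$, the event $A((0,U])$ implies $u^*>U$. Each $A(I)$ is preserved when points are deleted. Such events are positively correlated by the Harris inequality (Last and Penrose, 2017, Theorem 20.4). We cover $(0,U]$ by three kinds of interval.

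First, (A.5) gives
$$\liminf_{v\to\infty}\mathbb P\big(A([v,2v])\big)\ge\mathbb P\Big(\sup_{[0,2\log2]}Y<0\Big),$$
which is positive by (3.2). Fix $u_1$ such that $\mathbb P(A([v,2v]))\ge c$ for all $v\ge u_1$. The range $[u_1,u_0]$ is covered by $O(\log T)$ such intervals.

Second, $\mathbb P(A((0,u_1]))>0$. Indeed, by (A.6) and Markov's inequality, the points outside a large ball contribute at most one on $(0,u_1]$ with positive probability. Independently, the ball is empty with positive probability.

Third, (A.5) and (3.2) give
$$\mathbb P\big(A([u_0,U])\big)\ge\mathbb P\Big(\sup_{[0,2T]}Y\le-C/T\Big)-Ce^{-cT^2}=e^{-2b(n)T+o(T)} .$$
Multiplying these bounds proves the assertion about $u^*$.

*The tail of $K$.* By (A.7) and the maximality of $F^*>1$,
$$K=(4\pi)^{n/2}(u^*)^n\frac{(F^*)^2}{F(u^*/\sqrt2)}\ge(4\pi)^{n/2}(u^*)^n .$$
This gives the lower bound.

For the upper bound, let $S(u)=\sum_ke^{-|z_k|^2/(2u^2)}$, which increases with $u$. The equation $F'(u^*)=0$ reads $\sum_k\omega_k|z_k|^2=n(u^*)^2$. By Jensen's inequality,
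$$\frac1K=\frac1{S(u^*)}\sum_k\omega_ke^{-|z_k|^2/(2(u^*)^2)}\ge\frac{e^{-n/2}}{S(u^*)} .$$
Consequently,
$$\mathbb P(K>k)\le\mathbb P(u^*>ck^{1/n})+\mathbb P\big(S(ck^{1/n})>e^{-n/2}k\big).$$
Campbell's formula gives $\mathbb Ee^{S(u)}\le\exp\{(e-1)(2\pi u^2)^{n/2}\}$. For small $c$, the second probability is therefore exponentially small in $k$. ∎

### A.7 Convergence Guarantees for Relevance Learning

Put $N_m=m(\log m)^{n-1}$, $Z_j=\prod_id_{ji}^{-1}$ and $\bar d_{ji}=\min(d_{ji},1)$. For a set $I$ of $r\le3$ indices, maximizing each coordinate separately gives
$$\sup_{\boldsymbol\epsilon}\prod_{j\in I}\kappa_j(\boldsymbol\epsilon)=\prod_{i=1}^n\Big(\frac{2\pi e}r\sum_{j\in I}d_{ji}^2\Big)^{-r/2}\le C\,\Gamma_I,\qquad\Gamma_I:=\prod_{i=1}^n\Big(\max_{j\in I}\bar d_{ji}\Big)^{-r}.\tag{A.9}$$
In particular, $\sup\kappa_j=(2\pi e)^{-n/2}Z_j$.

Let $\gamma$ be Lebesgue measure on $[0,1]$ plus a unit atom at $1$. Given the parameters, the vectors $\bar d_j$ are independent. By (A4), their laws are at most $C\gamma^{\otimes n}$. For $|I|\in\{1,2\}$ and all $t>0$, we obtain
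$$\mathbb P_\theta(\Gamma_I>t)\le\frac{C(1+\log_+t)^{n-1}}t.\tag{A.10}$$
To see this, note that the image of $\gamma^{\otimes2}$ under $(a,b)\mapsto\max(a,b)^2$ is at most $3\gamma$. Also, for $t\ge1$, a product of $k\le n$ independent uniform variables is below $1/t$ with probability $t^{-1}\sum_{i<k}(\log t)^i/i!$.

The next lemma shows that no choice of tolerances gains much from more than one simulation.

**Lemma A.3.** *Let $j(\boldsymbol\epsilon)$ maximize $(1+e_j)\kappa_j(\boldsymbol\epsilon)$. Uniformly in $\boldsymbol\epsilon$, and up to errors $o_p(N_m)$,*
$$\sum_jw_j\kappa_j=\kappa_{j(\boldsymbol\epsilon)}=\max_j\kappa_j,\qquad\sum_jh_j\kappa_j=\kappa_{j(\boldsymbol\epsilon)}\,\ell_{j(\boldsymbol\epsilon)} .$$

*Proof.* Put $v_j=1+e_j$. Then $|w_j|\le v_j$, $\|h_j\|\le v_j$ and $\sum_jv_j=O_p(m)$. Let $\alpha_j=v_j\kappa_j(\boldsymbol\epsilon)$, with sum $S$ and two largest terms $\alpha_{(1)}\ge\alpha_{(2)}$. Summing over one index at a time gives
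$$(S-\alpha_{(1)}-\alpha_{(2)})^3\le\sum_{j,k,l\text{ distinct}}\alpha_j\alpha_k\alpha_l\le C\sum_{j,k,l\text{ distinct}}v_jv_kv_l\,\Gamma_{\{j,k,l\}}.$$
The last expression does not depend on $\boldsymbol\epsilon$.

With probability $1-O(1/m)$, all $\bar d_{ji}\ge m^{-2}$. The integral of $\max(a,b,c)^{-3}$ against $\gamma^{\otimes3}$ over $[m^{-2},1]^3$ is $O(\log m)$. Restricted to this event, the last expression thus has conditional expectation at most $C(\sum_jv_j)^3(\log m)^n$. Since $n/3<n-1$,
$$\sup_{\boldsymbol\epsilon}(S-\alpha_{(1)}-\alpha_{(2)})=O_p\big(m(\log m)^{n/3}\big)=o_p(N_m).$$

Next, $\alpha_{(2)}^2\le C\max_{j\ne k}v_jv_k\Gamma_{\{j,k\}}$. For fixed $\eta>0$, a union bound and (A.10) give
$$\mathbb P_\theta\Big(\sup_{\boldsymbol\epsilon}\alpha_{(2)}>\eta N_m\Big)\le C_\eta\frac{(\sum_jv_j)^2(\log m)^{n-1}}{N_m^2}=o_p(1).$$
Similarly, since $e_j\ge1/m$,
$$\mathbb P_\theta\Big(\max_j\sup_{\boldsymbol\epsilon}e_j\kappa_j>\eta N_m\Big)\le C_\eta\frac{(\log m)^{n-1}\sum_je_j}{N_m}\le C_\eta\|e\|_m=o_p(1).$$
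Each error in the statement is at most $S-\alpha_{(1)}+\max_je_j\kappa_j$. ∎

*Proof of Theorem 3.5.* Put $t_j=(-\log d_{ji})_{i\le n}$. We claim that, for $z>0$ and bounded continuous $\Phi$,
$$m\,\mathbb E\big[\Phi(\theta_1,t_1/\log m);\ Z_1>zN_m\big]\to\frac{2^np_0}{(n-1)!\,z}\,\mathbb E\,\Phi(\Theta,V).\tag{A.11}$$

Fix $\eta\in(0,1)$. The part where some $d_{1i}>\eta$ contributes $O(1/\log m)$, by (A.10) applied to the other $n-1$ coordinates. The remaining set of values of $x_1$ has Lebesgue measure $O(1/m)$, uniformly in $\eta$. Replacing $p(x|\theta)$ by $p(y|\theta)$ on this set therefore costs at most
$$C\sup_{|x-y|_\infty\le\eta}\int|p(x|\theta)-p(y|\theta)|\,p(\theta)\,d\theta .$$
By (A1), this vanishes as $\eta\to0$.

In the coordinates $t$, Lebesgue measure on the cube becomes $2^ne^{-\sum_it_i}dt$ on $\{t_i\ge\log(1/\eta)\text{ for all }i\}$. Under this measure, $\sigma=\sum_it_i$ has density
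$$\frac{2^ne^{-\sigma}(\sigma-n\log(1/\eta))^{n-1}}{(n-1)!}.$$
Given $\sigma$, the vector $t$ is uniform on the corresponding simplex. The mass of $\{\sigma>\log(zN_m)\}$ is asymptotic to $2^n/((n-1)!\,zm)$, and it concentrates where $\sigma/\log m\to1$. This proves (A.11).

By the Poisson limit theorem for rare iid events, the points $(Z_j/N_m,\theta_j,t_j/\log m)$ with first coordinate above any fixed positive level converge to a Poisson process. Its intensity in the first coordinate is $2^np_0z^{-2}dz/(n-1)!$, and its marks are independent copies of $(\Theta,V)$. Hence
$$\Big(\frac{Z_J}{N_m},\ \theta_J,\ \frac{t_J}{\log m}\Big)\Rightarrow\Big(\frac{2^np_0}{(n-1)!\,\mathcal E},\ \Theta,\ V\Big),\tag{A.12}$$
with independent limits. The gap between the two largest values of $Z_j/N_m$ also has an almost surely positive limit.

Lemma A.3 now gives
$$mQ(\hat{\boldsymbol\epsilon})=(2\pi e)^{-n/2}Z_J+o_p(N_m),$$
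and the same expansion holds for $\kappa_{j(\hat{\boldsymbol\epsilon})}(\hat{\boldsymbol\epsilon})$. Because of the gap, $j(\hat{\boldsymbol\epsilon})=J$ with probability tending to one. Dividing the two sums in Lemma A.3 shows that $\|\hat\nu(\hat{\boldsymbol\epsilon})-\ell_{\theta_J}\|\to0$ in probability.

Finally, let $\chi(r)=re^{(1-r^2)/2}$. Then
$$\prod_i\chi(d_{Ji}/\hat\epsilon_i)=\frac{\kappa_J(\hat{\boldsymbol\epsilon})}{(2\pi e)^{-n/2}Z_J}\to1\quad\text{in probability}.$$
The function $\chi$ is at most one, and it is bounded away from one outside any neighborhood of $r=1$. So $\hat\epsilon_i/d_{Ji}\to1$ in probability for every $i$. The joint limit now follows from (A.12). ∎
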